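# Bit-Level Discrete Diffusion at the Square Root of the Intrinsic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham et al. (2025) showed that bit-flip diffusion on $\{0,1\}^d$ can be sampled in a number of steps nearly linear in $d$. Later work replaced $d$ by the dual total correlation of the data, at a cost linear in this quantity and in the inverse accuracy. We give a sampler that reaches KL error $\zeta$ with $R^{1/2+o(1)}\,\mathrm{polylog}(d/\zeta)$ score evaluations in expectation. Here $R\le d$ is a high-probability bound on a dependence variable whose mean is at most a constant times the dual total correlation. The guarantee needs an inverse-polynomially accurate score and bounded single-bit odds, which early stopping provides for any data. For mixtures of $M$ product measures, the cost is $(\log M)^{1/2+o(1)}\,\mathrm{polylog}(d/\zeta)$. A lower bound for arbitrary algorithms shows that the exponent $1/2$ is optimal and that the condition on the odds cannot be removed.

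## Introduction

A diffusion model for binary data corrupts a sample of $\mu^\star$ by flipping its bits independently. It generates new samples by reversing this process with a learned score, and its cost is the number of score evaluations. For fully supported data and unit flip rate, Pham et al. (2025, Theorem 2.3) proved that the output law $\hat\mu$ of their Discrete Markov Probabilistic Model satisfies
$$
\mathrm{KL}(\mu^\star|\hat\mu)\le e^{-4T}\,\mathrm{KL}(\mu^\star|\gamma^d)+\tau\,\beta_{\gamma^d}(\mu^\star)+\epsilon T .
$$
Here $T$ is the horizon, $\tau$ the step size, $\beta_{\gamma^d}$ a discrete Fisher information and $\epsilon$ the score error. With tuned steps, discretization error $\zeta$ costs $\tilde O(d/\zeta)$ evaluations.

Uniformization reduces this to $\tilde O(d)$ (Chen and Ying, 2024). Leave-one-out samplers need $\tilde O(1+\mathrm{DTC}/\zeta)$ evaluations, where DTC is the dual total correlation (Dmitriev et al., 2026b; Chen and Wang, 2026). For a mixture of $M$ product measures, DTC is at most $\log M$ and can be of that order. These results then give $\tilde O(\min\{d,\log M/\zeta\})$. We show that an accurate score allows roughly $\sqrt{\log M}$.

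**Contributions.**

- **An exact flow construction.** We write the backward dynamics as independent bit flips plus a defect. A multilevel random walk transports the defect, and it can flip many bits between two score evaluations.
- **A square-root bound at high accuracy.** The expected cost is $R^{1/2+o(1)}$ times a polylogarithm of dimension and accuracy (Theorem 2.4, Corollary 2.5). No mixing condition or likelihood oracle is used.
- **Optimality.** If the single-bit odds are bounded by $A\le\log M$, every algorithm needs $\tilde\Omega(\sqrt{A\log M})$ evaluations on some mixture (Theorem 2.8). So the exponent $1/2$ holds for $A=(\log M)^{o(1)}$ and fails when $A$ is a power of $\log M$.

The speed-up requires a score error that is inverse polynomial in $d$. The earlier bounds above do not.

**Notation.** Let $\mathsf X=\{0,1\}^d$, with uniform law $\gamma^d$. The map $\varphi^i$ flips bit $i$, and $x^{-i}$ omits it. We write $a_\pm=\max(\pm a,0)$, and $\|\cdot\|$ is the Euclidean norm. With $\mathrm H$ the Shannon entropy and $X\sim\mu$, set $\mathrm{DTC}(\mu)=\mathrm H(X)-\sum_i\mathrm H(X^i|X^{-i})$. The letters $c,C$ denote positive universal constants that may change between occurrences.

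## 1. Forward, backward and generative processes

The construction has parameters $A\ge2$, $R\in[1,d]$ and $\delta\in(0,1)$. Put
$$
L=\log(3d/\delta),\qquad \Gamma=\exp\sqrt{\log(4A)\log(4AR)} . \tag{1}
$$
Then $4A\le\Gamma\le4AR$, and $\Gamma=R^{o(1)}$ whenever $A=R^{o(1)}$.

### 1.1 Forward process and denoisers

Let $X_0\sim\mu^\star$, and let each bit flip at rate one. Other rates only rescale time. The one-bit kernel is $p_t(a,b)=\frac12(1\pm e^{-2t})$, with the plus sign when $a=b$. Write $\mu_t$ for the law of $X_t$. The backward process flips bit $i$ at rate
$$
u_t^i(x)=\mu_t(\varphi^ix)/\mu_t(x),
$$
which is $1-s^i_{T-t}(x)$ in the notation of Pham et al. One *evaluation* returns a learned vector $\hat u_t(x)$, which we take to be measurable in $t$.

We assume $u_0^i\in[1/A,A]$. Flips commute with the noise, so the same holds for $u_t^i$.

For $r\le t$, define the leave-one-out denoiser
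$$
b^i_{r|t}(x)=\mathbb P(X_r^i=1\mid X_t^{-i}=x^{-i}).
$$
It is determined by the score:
$$
b^i_{t|t}(x)=\frac{x^i+(1-x^i)u_t^i(x)}{1+u_t^i(x)},\qquad b^i_{r|t}-\tfrac12=e^{2(t-r)}\big(b^i_{t|t}-\tfrac12\big). \tag{2}
$$
As an average of values of $b^i_{r|r}$, it lies in $[\frac1{1+A},\frac A{1+A}]$. Define $\hat b_{r|t}$ by inserting $\hat u$ into (2) and projecting each coordinate onto this interval.

### 1.2 Backward process on one stage

Stage $k\in\mathbb N$ receives $x\sim\mu_{k+1}$. It first draws an *anchor* $z$ by running the forward process from $x$ for one time unit. It then lets $r$ decrease from $k+1$ to $k$ while following the laws
$$
\rho_r(x)=\mathbb P(X_r=x\mid X_{k+2}=z).
$$
Under $\rho_r$, the conditional probability that bit $i$ equals one is $q^i(x)=\Theta^i(b^i_{r|r}(x))$, where
$$
\Theta^i(b)=\frac{o^ib}{o^ib+1-b},\qquad o^i=\frac{p_{k+2-r}(1,z^i)}{p_{k+2-r}(0,z^i)}\in[\tfrac12,2].
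$$
The map $\Theta^i$ is 2-Lipschitz and sends $[\frac1{1+A},\frac A{1+A}]$ into $[\frac1{3A},1-\frac1{3A}]$. Set
$$
e^i(x)=\frac1{1-q^i(x)}\ \text{ if }x^i=0,\qquad e^i(x)=-\frac1{q^i(x)}\ \text{ if }x^i=1 .
$$

**Currents.** Suppose bit $i$ leaves the value $0$ at rate $\lambda_0$ and the value $1$ at rate $\lambda_1$, where both rates may depend on $x^{-i}$. Under $\rho_r$, the net flow from $x$ to $\varphi^ix$ is
$$
\rho_r(x)\,e^i(x)\,\big[\lambda_0(1-q^i)-\lambda_1q^i\big]. \tag{3}
$$
We call the bracket the *current*. By the Markov property, $\rho_r$ evolves under the rates $u_r$. Their current is $q^i/o^i-o^i(1-q^i)$.

**Product dynamics.** One evaluation at $(k+2,z)$ gives the prediction $c_0^i=\Theta^i(\hat b^i_{r|k+2}(z))$ for all $r$. Let $\mathcal Q_r$ be the generator that flips the bits independently, with rates
$$
\lambda^i_{0,0}=\frac{c_0^i}{o^i(1-c_0^i)}\in[1/A,A],\qquad \lambda^i_{0,1}=1/\lambda^i_{0,0}.
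$$
The true current minus the current of $\mathcal Q_r$ is affine in $q^i$ and vanishes at $c_0^i$. It therefore equals $\kappa_0^i(q^i-c_0^i)$, with
$$
\kappa_0^i=o^i+1/o^i+\lambda^i_{0,0}+\lambda^i_{0,1}\le3A .
$$
Consequently,
$$
-\partial_r\rho_r=\rho_r\mathcal Q_r-\rho_rG_0,\qquad G_0=\sum_i\kappa_0^i(q^i-c_0^i)e^i, \tag{4}
$$
where $\rho_rG_0$ is a pointwise product. To correct the product dynamics, we must carry the measure $\rho_r(G_0)_+$ onto $\rho_r(G_0)_-$.

### 1.3 Transporting the defect

Fix $r$ and $z$. Let $\sigma_\ell=\Gamma^{-\ell}$, and let $n\ge1$ be the least integer with $\sigma_{n-1}\le1/d$. Then $n\le3L$.

**Labels and predictions.** Start from $S_0=\{1,\dots,d\}$. For $1\le\ell\le n$, form $S_\ell$ by keeping each element of $S_{\ell-1}$ independently with probability $1/\Gamma$, and draw $\xi_\ell\sim\gamma^d$. The label $\omega_\ell=(S_j,\xi_j)_{1\le j\le\ell}$ has a law $\mathsf P$ that does not depend on $x$. The label $\omega_0$ is empty.

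Let $y_\ell$ equal $\xi_\ell$ on $S_\ell$ and $x$ elsewhere. This is forward noise of duration $t_\ell=-\frac12\log(1-\sigma_\ell)\le\sigma_\ell$. Define
$$
c_\ell^i=\Theta^i\big(\hat b^i_{r|r+t_\ell}(y_\ell)\big),\qquad \Delta_\ell^i=c_\ell^i-c_{\ell-1}^i .
$$
Call $i\in S_\ell$ *light* if $\ell<n$ and $|\Delta^i_\ell|\le\sigma_\ell\sqrt R$, and *heavy* otherwise. For a heavy bit, set $\kappa_\ell^i=0$. For a light bit, set
$$
\lambda^i_{\ell,0}=\frac{\kappa^i_{\ell-1}(\Delta^i_\ell)_+}{1-c^i_\ell},\qquad
\lambda^i_{\ell,1}=\frac{\kappa^i_{\ell-1}(\Delta^i_\ell)_-}{c^i_\ell},\qquad
\kappa^i_\ell=\kappa^i_{\ell-1}+\lambda^i_{\ell,0}+\lambda^i_{\ell,1}.
$$
Because the sets are nested, **the predictions, rates and weights up to level $\ell$ do not depend on the bits of $x$ in $S_\ell$**.

For a light bit,
$$
\kappa^i_{\ell-1}(q^i-c^i_{\ell-1})=\big[\lambda^i_{\ell,0}(1-q^i)-\lambda^i_{\ell,1}q^i\big]+\kappa^i_\ell(q^i-c^i_\ell), \tag{5}
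$$
since both sides have the same slope in $q^i$ and agree at $q^i=c^i_\ell$. For $1\le\ell\le n$, define
$$
\begin{aligned}
G_\ell&=\sigma_\ell^{-1}\sum_{i\in S_\ell}\kappa^i_{\ell-1}(q^i-c^i_{\ell-1})e^i,\\
g_\ell&=\sigma_\ell^{-1}\sum_{i\text{ light}}\big[\lambda^i_{\ell,0}(1-q^i)-\lambda^i_{\ell,1}q^i\big]e^i,\\
a^i_\ell&=\sigma_\ell^{-1}\kappa^i_{\ell-1}(q^i-c^i_{\ell-1})e^i\,\mathbf 1\{i\text{ heavy}\}.
\end{aligned}
$$
With $g_0=a_0^i=G_{n+1}=0$, identity (5) gives
$$
G_\ell=g_\ell+\sum_ia_\ell^i+\mathbb E[G_{\ell+1}\mid\omega_\ell,x,z],\qquad 0\le\ell\le n. \tag{6}
$$

**Excursions.** An excursion is a finite Markov chain that runs on its own clock while $r$ stays fixed. Each pair $(\omega_\ell,x)$ gives two states, a *junction* and a *runner*. The transitions are as follows.

| From | To | Rate |
|---|---|---|
| junction | junction $(\omega_{\ell+1},x)$, a *descent* | $\mathsf P(\omega_{\ell+1}\mid\omega_\ell)(G_{\ell+1})_+$ |
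| junction | junction $(\omega_{\ell-1},x)$, or exit at $x$ if $\ell=0$ | $(G_\ell)_-$ |
| junction | junction $(\omega_\ell,\varphi^ix)$, a *heavy flip* | $(a_\ell^i)_+$ |
| junction | runner $(\omega_\ell,x)$ | $(g_\ell)_+$ |
| runner | runner $(\omega_\ell,\varphi^ix)$, $i$ light | $\lambda^i_{\ell,x^i}/\sigma_\ell$ |
| runner | junction $(\omega_\ell,x)$ | $(g_\ell)_-$ |

The rate of a descent does not involve $c_{\ell+1}$. A descent can therefore be chosen before its evaluation is made.

The *ideal process* follows $\mathcal Q_r$. At rate $(G_0)_+$, it also launches an excursion from the junction $(\omega_0,x)$ and resumes at the exit point.

**Proposition 1.1.** *Started from $\rho_{k+1}$, the ideal process has law $\rho_r$ for all $r\in[k,k+1]$. The excursions launched during $\mathrm dr$ spend expected time at most $\mathsf P(\omega_\ell)\rho_r(x)\,\mathrm dr$ in each of the two states $(\omega_\ell,x)$.*

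The proof is in Appendix A. It does not use the accuracy of the predictions.

### 1.4 Generative process

The sampler starts from $\gamma^d$ and runs the stages $k=\lceil L\rceil-1,\dots,0$. It differs from the ideal process in three ways.

**Score approximation.** It replaces $q^i(x)$ by $\hat q^i(x)=\Theta^i(\hat b^i_{r|r}(x))$ everywhere, including inside $e^i$. This gives $\hat G_\ell$, $\hat g_\ell$ and $\hat a^i_\ell$.

**Thinning.** The product dynamics and the runners flip bits without evaluating the score. They *inspect* the current point only at Poisson times. Write $\bar r=r-k$. Let $v_\ell^i=(\lambda^i_{\ell,0}+\lambda^i_{\ell,1})/\sigma_\ell$ for light $i$, and $v_\ell^i=0$ otherwise. The inspection rates are
$$
\Lambda_0=\frac{48LA\sqrt R}{\bar r},\qquad
\Lambda_\ell=4L\Big(\frac{\|v_\ell\|}{\sqrt{\bar r}}+\frac{\|v_\ell\|_\infty}{\bar r}\Big)\quad(\ell\ge1). \tag{7}
$$
At an inspection, the product dynamics launches an excursion with probability $\min\{1,(\hat G_0)_+/\Lambda_0\}$. A runner returns to its junction with probability $\min\{1,(\hat g_\ell)_-/\Lambda_\ell\}$. No inspections are made when $\bar r<\delta/d$.

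**Budget.** The sampler stops and returns its current point if it would exceed $\sqrt R/\delta$ evaluations. It does the same if an excursion reaches a state whose rates all vanish.

One evaluation is used per stage, inspection, descent and heavy flip. Only evaluations are counted as cost. We denote their number by $\mathcal N$ and the output law by $\hat\mu$.

## 2. Convergence of the algorithm

**Assumption 2.1.** With $h(a)=a\log a-a+1$, for every $t\in[0,T]$,
$$
\mathbb E\Big[\sum_i\hat u^i_t\,h(u_t^i/\hat u_t^i)(X_t)\Big]\le\epsilon .
$$

This is the entropic condition of Pham et al. We impose it at all times because our evaluation times are random.

**Assumption 2.2.** The law $\mu^\star$ has full support, and $\mu^\star(\varphi^ix)\le A\mu^\star(x)$ for all $x$ and $i$.

This quantifies their full-support assumption. Any law noised for a time $\eta>0$ satisfies it with $A=\max(2,\coth\eta)$.

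**Definition 2.3.** For $k\in\mathbb N$, let
$$
\mathcal I_k=\big\|b_{k|k}(X_k)-b_{k|k+2}(X_{k+2})\big\|^2 .
$$
Let $R_\alpha(\mu^\star)$ be the least $R\ge1$ such that $\mathbb P(\mathcal I_k>R)\le\alpha$ for all $k$.

The variable $\mathcal I_k$ measures how much the prediction of each bit from the others changes when the others are noised. It vanishes for product measures, and $R_\alpha\le d$ always holds.

**Theorem 2.4.** *Let $R_{\delta/d}(\mu^\star)\le R\le d$. Suppose Assumptions 2.1 and 2.2 hold with $T=\lceil L\rceil+1$ and $\epsilon\le\delta^2/d$. Then*
$$
\|\hat\mu-\mu^\star\|_{\rm TV}\le CL^5\Gamma^6\,\delta,\qquad \mathbb E\,\mathcal N\le CL^5\Gamma^6\sqrt R .
$$

The proof is in Appendix B. Up to powers of $\Gamma$ and $L$, each level costs $\sqrt R$ for the following reason. On average over time, the increment $\Delta_\ell$ has squared norm about $\sigma_\ell R$. A runner moves a fraction $\sigma_\ell$ of the bits at speed $1/\sigma_\ell$, so $\|v_\ell\|^2$ is about $R$. Its return rate is governed by this Euclidean norm, even when its total flip rate is much larger.

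**Corollary 2.5.** *There is a universal constant $C_1$ with the following property. Let $\zeta\in(0,1)$, $\alpha=(\zeta/(Ad))^{C_1}$ and $R_\alpha(\mu^\star)\le R\le d$. Suppose Assumptions 2.1 and 2.2 hold with $\epsilon\le\alpha$ and $T=\log(1/\alpha)$. Then a sampler attains $\mathrm{KL}(\mu^\star|\hat\mu)\le\zeta$ with*
$$
\mathbb E\,\mathcal N\le C\sqrt R\,\exp\!\Big(6\sqrt{\log(4A)\log(4AR)}\Big)\log^5(Ad/\zeta).
$$

The next result relates $R_\alpha$ to more familiar quantities. Say that a law $\nu$ is *$M$-covered* if $\nu\le\pi^1+\dots+\pi^M$ pointwise for some product probability measures $\pi^j$. Examples are mixtures of $M$ products, laws supported on $M$ points, and laws with density at most $M$ relative to a product.

**Proposition 2.6.** *Let $\alpha\in(0,1)$.*

1. *For every $\mu^\star$ and $k$, $\mathbb E\,\mathcal I_k\le C\,\mathrm{DTC}(\mu^\star)$.*
2. *If the bits form independent groups of size at most $m$, then $R_\alpha(\mu^\star)\le1+C\,\mathrm{DTC}(\mu^\star)+m\log(1/\alpha)$.*
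3. *If $\mu^\star$ is an $M$-covered law noised for a time $\eta$, and $A\ge\coth\eta$, then $R_\alpha(\mu^\star)\le CA^4\log(2M/\alpha)$.*

Early stopping therefore gives a bound for arbitrary data.

**Corollary 2.7.** *Let $\mu^\star$ be $M$-covered, and put $H=\log(3M)$. Let $\eta>0$ and $A=\max(2,\coth\eta)$, and take $\alpha$ as in Corollary 2.5. Suppose the bound of Assumption 2.1 holds on $[\eta,\eta+\log(1/\alpha)]$ with $\epsilon\le\alpha$. Then a sampler attains $\mathrm{KL}(\mu_\eta|\hat\mu)\le\zeta$ with*
$$
\mathbb E\,\mathcal N\le\sqrt H\,\exp\!\Big(C\sqrt{\log A\,\log(AH)}\Big)\log^C(3d/\zeta).
$$
*If $\mu^\star$ is a mixture of $M$ products whose odds lie in $[1/A,A]$, the same cost suffices for $\mu^\star$ itself, under the score assumption of Corollary 2.5.*

The proofs of these three statements are in Appendix C. Our last result applies to every algorithm that accesses the data only through evaluations.

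**Theorem 2.8.** *There are universal constants $A_0$ and $c>0$ with the following property. Let $A_0\le A\le N$ be integers, $d=NA$ and $\epsilon\in(0,1)$. Consider the mixtures of $M\le A^N$ products with odds in $[1/A,A]$, together with the scores satisfying Assumption 2.1 for all $t\ge0$. Suppose a randomized algorithm makes at most*
$$
c\sqrt{NA}\big/\log^2(N/\epsilon)
$$
*evaluations in expectation on each such instance. Then its total variation error is at least $1/2$ on one of them.*

For fixed $A$, we have $R_\alpha\le d=O(N)$, so the exponent $1/2$ in Theorem 2.4 is optimal at any inverse-polynomial score error. For $A=N^a$ with $0<a\le1$, the exponent of $\log M$ is at least $(1+a)/2$. These instances have $\beta_{\gamma^d}(\mu^\star)/d\le\log A$. Hence no bound of the form $(\log M)^{1/2+o(1)}\mathrm{poly}(\beta_{\gamma^d}/d,\log d)$ is possible. The proof is in Appendix D.

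## 3. Existing works on the cost of diffusion sampling

Chen and Ying (2024) simulate the learned chain exactly with $\tilde O(d)$ evaluations. Dmitriev et al. (2026a) prove an $\tilde O(d/\zeta)$ bound for $\tau$-leaping, and show that this sampler needs linear dependence on $d$. Liang et al. (2026) obtain polylogarithmic dependence on accuracy with Gibbs correctors, at a cost inversely proportional to a spectral gap.

The closest upper bounds are those of Dmitriev et al. (2026b) and Chen and Wang (2026). They hold for all data and all finite alphabets. Our product dynamics is their leave-one-out step, and Proposition 2.6(1) uses their entropy calculation. Chen and Wang also prove that $\tilde\Theta(\sqrt d)$ evaluations are necessary and sufficient, at fixed accuracy, for random codebooks of exponential size. Their upper bound is specific to that family.

For Gaussian diffusions, Chen et al. (2026) achieve high accuracy from scores alone. Xun and Price (2026) prove a square-root lower bound by hiding the size of a random codebook. Theorem 2.8 uses their idea, with sparse codewords to obtain the dependence on $A$.

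Several of our tools are classical. Walking along a flow is standard in network theory (Lyons and Peres, 2016). The runners resemble piecewise deterministic samplers (Bouchard-Côté et al., 2018) and use Poisson thinning (Lewis and Shedler, 1979). Telescoping over resolutions is the idea behind multilevel Monte Carlo (Giles, 2008).

## 4. Conclusions

With bounded odds and an accurate score, the cost of bit-flip diffusion has exponent $1/2$ in the intrinsic complexity and is polylogarithmic in dimension and accuracy. Three questions remain open. We do not know whether the factor $R^{o(1)}$ can be made polylogarithmic, or whether the tolerated score error can be made independent of $d$. Also, $R_\alpha$ is a tail quantity and can be much larger than DTC. We have not proved a square-root bound in terms of DTC alone.

## A. Exactness of the ideal process

**Lemma A.1.** *Consider a finite Markov chain with jump rates $w(s,s')$, exit rates $w^\dagger(s)$ and total rates $\bar w(s)=w^\dagger(s)+\sum_{s'}w(s,s')$. Suppose finite measures $\iota$ and $m$ satisfy*
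$$
\iota(s)+\sum_{s'}m(s')w(s',s)=m(s)\bar w(s)\quad\text{for all }s. \tag{8}
$$
*Started from $\iota$, the chain exits almost surely. Its exit measure is $mw^\dagger$, and its expected time in $s$ is at most $m(s)$.*

*Proof.* Let $\Pi(s,s')=w(s,s')/\bar w(s)$, with zero rows where $\bar w=0$. By (8), $m\bar w=\iota+(m\bar w)\Pi$. Iterating gives
$$
\sum_{j\ge0}\iota\Pi^j\le m\bar w .
$$
The left side counts expected visits. So states with $\bar w=0$ are not visited, the number of jumps is finite, and the bound on the expected time follows. The exit measure is at most $mw^\dagger$ and has the same mass as $\iota$. Summing (8) shows that $mw^\dagger$ also has this mass, so the two are equal. ∎

**Proof of Proposition 1.1.** Give both states $(\omega_\ell,x)$ the mass $m=\mathsf P(\omega_\ell)\rho_r(x)$. Let $\iota=\rho_r(G_0)_+$ on the junctions of level zero. We check (8).

At a runner, the net outflow through flips is $mg_\ell$ by (3). The net inflow from its junction is $m(g_\ell)_+-m(g_\ell)_-=mg_\ell$.

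At a junction, the net inflow from its parent is $mG_\ell$. At level zero, this counts entrance minus exit. The net outflow to its children is $m\,\mathbb E[G_{\ell+1}\mid\omega_\ell,x,z]$, and to its runner it is $mg_\ell$. Flipping a heavy bit $i$ changes the sign of $\rho_re^i$ and leaves the other factors of $a^i_\ell$ unchanged. The net outflow along that edge is thus $ma_\ell^i$. These terms balance by (6).

By Lemma A.1, the excursions carry $\rho_r(G_0)_+$ onto $\rho_r(G_0)_-$. Equation (4) then says that $\rho_r$ solves the forward Kolmogorov equation of the ideal process. This is a finite linear system with bounded measurable coefficients, so its solution is unique. Excursions are therefore launched with intensity $\rho_r(G_0)_+\,\mathrm dr$, and Lemma A.1 gives the bound on occupation times. ∎

## B. Convergence of the algorithm

We work under the assumptions of Theorem 2.4 and fix a stage $k$. The symbol $\mathbb E_r$ denotes expectation with $(x,z)=(X_r,X_{k+2})$ and independent labels. Unmarked integrals run over $r\in[k+\delta/d,k+1]$. In particular, $\int\mathrm dr/\bar r\le L$.

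For $u,\hat u>0$,
$$
\Big|\frac1{1+u}-\frac1{1+\hat u}\Big|^2\le(\sqrt u-\sqrt{\hat u})^2\le\hat u\,h(u/\hat u).
$$
Together with (2), this gives
$$
\mathbb E\|\hat b_{r|t}(X_t)-b_{r|t}(X_t)\|^2\le e^8\epsilon\qquad(0\le t-r\le2,\ t\le T). \tag{9}
$$

### B.1 Preliminary estimates

**Lemma B.1.** *At every level, $\kappa_\ell^i\le6\Gamma^2$ and $v_\ell^i\le6\Gamma^3|\Delta^i_\ell|/\sigma_\ell$. Moreover, $\|v_\ell\|_\infty\le6\Gamma^3\sqrt R$.*

*Proof.* For a light bit, $\lambda^i_{\ell,0}+\lambda^i_{\ell,1}\le3A\kappa^i_{\ell-1}|\Delta^i_\ell|$. Thus, for every $i\in S_\ell$,
$$
\kappa_\ell^i\le\kappa^i_{\ell-1}\big(1+3A\min\{1,\sigma_\ell\sqrt R\}\big).
$$
At most $\log(4AR)/\log\Gamma$ levels $\ell\ge1$ have $3A\sigma_\ell\sqrt R>1$. Each contributes a factor of at most $4A$, so their product is at most $\Gamma$ by (1). Over the remaining levels, the numbers $3A\sigma_\ell\sqrt R$ sum to at most $2$. Hence $\kappa^i_\ell\le3A\Gamma e^2\le6\Gamma^2$. The bounds on $v_\ell$ follow from $3A\le\Gamma$ and the definition of a light bit. ∎

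**Lemma B.2.** *For $0\le j<n$, let $\mathcal E_j(r)=\sum_i\mathbb E_r[(q^i-c_j^i)^2\mid i\in S_j]$. Then*
$$
\int\mathcal E_j\,\mathrm dr\le C\Gamma^2\sigma_jR .
$$

*Proof.* For $t\ge k$, set $V(t)=\mathbb E\|b_{k|k}(X_k)-b_{k|t}(X_t)\|^2$. Each $b^i_{k|t}(X_t)$ is the conditional expectation of $X_k^i$ given $(X^{-i}_s)_{s\ge t}$, so it is a reverse martingale in $t$. Hence $V$ is nondecreasing. Orthogonality of increments and (2) give, for $k\le r\le t$,
$$
\mathbb E\|b_{r|r}(X_r)-b_{r|t}(X_t)\|^2\le V(t)-V(r).
$$
Also, $V(k+2)=\mathbb E\,\mathcal I_k\le R+\delta\le2R$. For $j=0$, take $t=k+2$ and use (9) and the Lipschitz bound on $\Theta^i$.

Now let $j\ge1$ and condition on $i\in S_j$. The pair $(x^{-i},y_j^{-i})$ has the law of $(X_r^{-i},X^{-i}_{r+t_j})$. The law of $y_j$ is $\frac12(\mu_{r+t_j}+\mu_{r+t_j}\circ\varphi^i)\le A\mu_{r+t_j}$. Therefore
$$
\mathcal E_j(r)\le8\,[V(r+t_j)-V(r)]+CA\epsilon .
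$$
The bracket integrates to at most $t_jV(k+2)\le2\sigma_jR$. Finally, $A\epsilon\le A/d\le\Gamma^2\sigma_j$, since $\sigma_{n-1}\ge1/(d\Gamma)$. ∎

The next lemma justifies the inspection rates (7).

**Lemma B.3.** *For $r\in(k,k+1]$ and $1\le\ell\le n$,*
$$
\mathbb E_r(|g_\ell|-\Lambda_\ell)_+\le\frac{C\delta}d\,\mathbb E_r\Lambda_\ell,\qquad
\mathbb E_r(|G_0|-\Lambda_0)_+\le\frac{CLA\delta}{\bar r}.
$$

*Proof.* Given $(X_k,z)$, the bits of $x=X_r$ are independent. Call their laws $\varrho^i$. Their odds are at least $\frac12\tanh\bar r$ in both directions, so $\varrho^i(0),\varrho^i(1)\ge\bar r/4$.

Fix a level $\ell\ge0$. Let $\mathcal F$ be generated by $X_k$, $z$, $\omega_\ell$ and the bits of $x$ outside $S_\ell$. For an $\mathcal F$-measurable vector $(F^i)_{i\in S_\ell}$, put
$$
\Xi=\sum_{i\in S_\ell}F^i\,\frac{1-2x^i}{\varrho^i(x^i)} .
$$
In Bayes' formula for $X_k$ given $(x,z)$, division by $\varrho^i(x^i)$ removes the likelihood of bit $i$. Hence
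$$
\mathbb E[\Xi\mid x,z,\omega_\ell]=\sum_{i\in S_\ell}e^i(x)\,\mathbb E[F^i\mid x^{-i},z,\omega_\ell]. \tag{10}
$$

Let $s\ge\|F\|/\sqrt{\bar r}+\|F\|_\infty/\bar r$ be $\mathcal F$-measurable. Given $\mathcal F$, the summands of $\Xi$ are independent and centered. They are bounded by $4s$, and their variances sum to at most $8s^2$. If $s>0$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb E[e^{\pm\Xi/(4s)}\mid\mathcal F]\le e^{1/2}$. It follows that
$$
\mathbb E[(|\Xi|-4Ls)_+\mid\mathcal F]\le14se^{-L}\le5s\delta/d . \tag{11}
$$
This also holds when $s=0$.

*Runners.* Take $F^i=\sigma_\ell^{-1}[\lambda^i_{\ell,0}\varrho^i(0)-\lambda^i_{\ell,1}\varrho^i(1)]$ for light $i$, and $F^i=0$ otherwise. Then $|F^i|\le v^i_\ell$. Since $\mathbb E[\varrho^i(1)\mid x^{-i},z]=q^i$, the right side of (10) is $g_\ell$. The first claim follows from Jensen's inequality and (11) with $s=\Lambda_\ell/(4L)$.

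*Product dynamics.* Take $\ell=0$ and $F^i=\kappa^i_0(q_*^i-c^i_0)$, where
$$
q_*^i=\mathbb P(X_r^i=1\mid X_k^{-i},z)=\Theta^i\Big(\tfrac12+e^{-2\bar r}\big(b^i_{k|k}(X_k)-\tfrac12\big)\Big).
$$
Given $(X_k^{-i},z)$, the bit $X_r^i$ is independent of $X_r^{-i}$. So $\mathbb E[q^i_*\mid x^{-i},z]=q^i$, and the right side of (10) is $G_0$. By (2),
$$
\|F\|\le6A\Big(\sqrt{\mathcal I_k}+\|\hat b_{r|k+2}(z)-b_{r|k+2}(z)\|\Big).
$$
Choose $s=2\|F\|/\bar r$, which is at most $6A\sqrt d/\bar r$. The tail bound on $\mathcal I_k\le d$ and (9) give
$$
\mathbb E_r(4Ls-\Lambda_0)_+\le\frac{48LA}{\bar r}\Big(\sqrt d\,\frac\delta d+e^4\sqrt\epsilon\Big)\le\frac{CLA\delta}{\bar r}.
$$
Adding (11) and applying Jensen's inequality proves the second claim. ∎

### B.2 Proof of Theorem 2.4

**Step 1: total rates.** For $1\le\ell<n$, let $U^i=|q^i-c^i_{\ell-1}|+|q^i-c^i_\ell|$, so that $|\Delta^i_\ell|\le U^i$. Given $i\in S_{\ell-1}$, the event $i\in S_\ell$ is independent of $(x,z,\omega_{\ell-1})$. Lemma B.2 therefore gives
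$$
\int\sum_i\mathbb E_r[(U^i)^2\mid i\in S_\ell]\,\mathrm dr\le2\int(\mathcal E_{\ell-1}+\mathcal E_\ell)\,\mathrm dr\le C\Gamma^3\sigma_\ell R . \tag{12}
$$
Since $\mathsf P(i\in S_\ell)=\sigma_\ell$, Lemma B.1 yields $\int\mathbb E_r\|v_\ell\|^2\,\mathrm dr\le C\Gamma^9R$. By Cauchy–Schwarz and the bound on $\|v_\ell\|_\infty$,
$$
\int\mathbb E_r\Lambda_\ell\,\mathrm dr\le CL^2\Gamma^5\sqrt R . \tag{13}
$$
This also holds for $\ell=0$, directly from (7), and for $\ell=n$, where $v_n=0$. By Lemma B.3, the same bound holds for $\int\mathbb E_r|g_\ell|\,\mathrm dr$.

For heavy flips, Lemma B.1 and $|e^i|\le\Gamma$ give
$$
\mathbb E_r\sum_i|a^i_\ell|\le6\Gamma^3\sum_i\mathbb E_r\big[|q^i-c^i_{\ell-1}|\mathbf 1\{i\text{ heavy}\}\mid i\in S_\ell\big].
$$
If $\ell<n$, the integrand is at most $(U^i)^2/(\sigma_\ell\sqrt R)$, and (12) applies. If $\ell=n$, the sum is at most $\sqrt{d\,\mathcal E_{n-1}}$, and $d\sigma_{n-1}\le1$. In both cases,
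$$
\int\mathbb E_r\sum_i|a_\ell^i|\,\mathrm dr\le C\Gamma^6\sqrt R . \tag{14}
$$
Iterating (6) shows that $\mathbb E_r|G_\ell|\le\sum_{j\ge\ell}\mathbb E_r(|g_j|+\sum_i|a^i_j|)$. Hence
$$
\int\mathbb E_r|G_\ell|\,\mathrm dr\le CL^3\Gamma^6\sqrt R . \tag{15}
$$

**Step 2: coupling.** Ignore the budget for now. Start the ideal process from $\mu_{\lceil L\rceil}$. By Proposition 1.1, it ends with law $\mu^\star$. Its initial point can be coupled with a uniform point except with probability $de^{-2L}\le\delta$.

Use the same anchors for both processes. While they agree, let them make each transition together at the smaller of their two rates. The probability that they separate is at most the expected integral of the absolute rate differences along the ideal trajectory, excursions included. By Proposition 1.1, we can bound this integral using $\mathbb E_r$. There are three contributions in each stage.

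*Score error.* Each summand of $G_\ell$ or $g_\ell$, and each $a^i_\ell$, is a $12\Gamma^4/\sigma_\ell$-Lipschitz function of $q^i\in[\frac1{3A},1-\frac1{3A}]$. This uses $\lambda^i_{\ell,0}+\lambda^i_{\ell,1}\le\kappa^i_\ell\le6\Gamma^2$. The set $S_\ell$ is independent of $(x,z)$, so (9) gives
$$
\mathbb E_r\Big[|\hat G_\ell-G_\ell|+|\hat g_\ell-g_\ell|+\sum_i|\hat a^i_\ell-a^i_\ell|\Big]\le C\Gamma^4\,\mathbb E_r\sum_i|\hat q^i-q^i|\le C\Gamma^4\sqrt{d\epsilon}\le C\Gamma^4\delta .
$$

*Thinning.* Capping the rates at $\Lambda_\ell$ adds at most the excesses in Lemma B.3. By (13) and $\sqrt R\le d$, these integrate to at most $CL^2\Gamma^5\delta$ per level.

*End of the stage.* Since $|G_0|\le9A^2d$, the interval $\bar r<\delta/d$ contributes at most $9A^2\delta$.

There are $O(L)$ levels and $O(L)$ stages. The probability of separation is therefore at most $CL^4\Gamma^5\delta$.

**Step 3: evaluations.** Let $\mathcal N'$ count the evaluations made before separation. By Proposition 1.1, the inspections, heavy flips and descents at one level of one stage are bounded in expectation by (13), (14) and (15), respectively. Summing gives
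$$
\mathbb E\,\mathcal N'\le CL^5\Gamma^6\sqrt R .
$$
By Markov's inequality, the budget $\sqrt R/\delta$ is exceeded before separation with probability at most $CL^5\Gamma^6\delta$. With Step 2, this proves the total variation bound. The budget also gives
$$
\mathbb E\,\mathcal N\le\mathbb E\,\mathcal N'+\frac{\sqrt R}\delta\,\mathbb P(\text{separation})\le CL^5\Gamma^6\sqrt R . \qquad∎
$$

## C. Convergence in KL and early stopping

### C.1 Proof of Corollary 2.5

Take $\delta=\sqrt{d\alpha}$. For large $C_1$, we have $\delta<1$, $\delta/d\ge\alpha$ and $\lceil L\rceil+1\le\log(1/\alpha)$, so Theorem 2.4 applies. With probability $\delta$, replace the output by a uniform point. The new output law satisfies $\hat\mu\ge\delta2^{-d}$.

For $a\ge b>0$, we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Summing over the points where $\mu^\star\ge\hat\mu$ gives
$$
\mathrm{KL}(\mu^\star|\hat\mu)\le CL^5\Gamma^6\delta\,\big(1+d+\log(1/\delta)\big).
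$$
Since $\Gamma\le4Ad$, this is at most $\zeta$ for large $C_1$. The cost bound follows from $L\le C\log(Ad/\zeta)$. ∎

### C.2 Proof of Proposition 2.6

**Part 1.** Let $Y=X_s$ and $Z=X_t$ with $s\le t$. The noise acts independently on the bits, so
$$
\begin{aligned}
\sum_i\mathrm H(Z^i|Y^{-i})&=\sum_i\big[\mathrm H(Y^i|Y^{-i})+\mathrm H(Z^i|Y^i)-\mathrm H(Y^i|Y^{-i},Z)\big]\\
&\ge\mathrm H(Y)-\mathrm{DTC}(\mu_s)+\mathrm H(Z|Y)-\mathrm H(Y|Z)\\
&=\mathrm H(Z)-\mathrm{DTC}(\mu_s).
\end{aligned}
$$
In terms of conditional mutual information, this says
$$
0\le\sum_i\mathrm I(Z^i;Y^{-i}|Z^{-i})\le\mathrm{DTC}(\mu_s)-\mathrm{DTC}(\mu_t).
$$
In particular, DTC is nonincreasing along the forward process. Take $s=k$ and $t=k+2$. By (2) and Pinsker's inequality, $\mathbb E\,\mathcal I_k$ is at most $e^8/2$ times the sum above.

**Part 2.** Here $\mathcal I_k$ is a sum of independent variables with values in $[0,m]$. Hence $\mathbb Ee^{\mathcal I_k/m}\le\exp(2\,\mathbb E\,\mathcal I_k/m)$. Apply Markov's inequality and Part 1.

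**Part 3.** Write the covered law as $\nu=\sum_j\nu^j$ with $0\le\nu^j\le\pi^j$, discarding zero terms. Draw $(J,Y)$ with $\mathbb P(J=j,Y=y)=\nu^j(y)$, and obtain $X_t$ by noising $Y$ for a time $\eta+t$. Let $\nu^j_t$ and $\pi^j_t$ be the measures noised for that time. Denote their flip ratios by $u^j$ and $\bar u^j$, and the mean vector of $\pi^j_t$ by $\theta^j_t$.

Let $J'$ be a conditionally independent copy of $J$ given $X_t$. Then $u_t(X_t)=\mathbb E[u^{J'}(X_t)\mid X_t,J]$. We bound two distances.

First, with $\tau=\tanh(\eta+t)\ge1/A$, each flip ratio equals $\tau+(\tau^{-1}-\tau)$ times the posterior probability that $Y^i\ne x^i$. The posterior under $\nu^j$ has density at most $\pi^j_t(x)/\nu^j_t(x)$ relative to the posterior under $\pi^j$, which is a product. Superadditivity of KL and Pinsker's inequality give
$$
\|u^j(x)-\bar u^j(x)\|^2\le\frac{A^2}2\log\frac{\pi^j_t(x)}{\nu^j_t(x)} .
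$$
Therefore $\mathbb E\exp\big(2\|u^{J'}(X_t)-\bar u^{J'}(X_t)\|^2/A^2\big)\le M$.

Second,
$$
\mathbb P(J=j,J'=j')=\sum_x\frac{\nu_t^j(x)\nu_t^{j'}(x)}{\mu_t(x)}\le\sum_x\sqrt{\pi^j_t(x)\pi^{j'}_t(x)}\le e^{-\|\theta^j_t-\theta^{j'}_t\|^2/2}.
$$
Thus $\mathbb E\exp(\|\theta^J_t-\theta_t^{J'}\|^2/2)\le M^2$.

We also have
$$
\|\bar u^j-\bar u^{j'}\|\le(1+A)^2\|\theta_t^j-\theta_t^{j'}\|,\qquad \|b_{t|t}-\theta^J_t\|\le\|u_t-\bar u^J\| .
$$
Jensen's inequality and Cauchy–Schwarz now yield
$$
\mathbb E\exp\big(c\,\|b_{t|t}(X_t)-\theta^J_t\|^2/A^4\big)\le M^2 .
$$
By (2),
$$
\mathcal I_k\le2\|b_{k|k}(X_k)-\theta_k^J\|^2+2e^8\|b_{k+2|k+2}(X_{k+2})-\theta^J_{k+2}\|^2 .
$$
Another use of Cauchy–Schwarz gives $\mathbb E\exp(c\,\mathcal I_k/A^4)\le M^2$. Markov's inequality completes the proof. ∎

### C.3 Proof of Corollary 2.7

Apply Corollary 2.5 to $\mu_\eta$, whose score at time $t$ is $u_{\eta+t}$. By Proposition 2.6(3), we may take $R=\min\{d,CA^4\log(2M/\alpha)\}$. Then $R\le CA^5HK$, where $K=\log(3d/\zeta)$. The stated cost follows from $\sqrt{\log A\log K}\le\log A+\log K$.

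A product with odds in $[1/A,A]$ is itself a product noised for the time $\eta$ with $\coth\eta=A$. So Proposition 2.6(3) applies directly to a mixture of such products, which proves the last claim. ∎

## D. Proof of Theorem 2.8

**Instances.** Split the bits into $N$ groups of size $A$. A *word* has exactly one $1$ in each group. Let $P_t(y,\cdot)$ be the law of $y$ noised for a time $\eta+t$, where $\tanh\eta=1/A$. Write $\tau=\tanh(\eta+t)$ and $\tau_1=e^{10}/A$, and take $A_0\ge e^{11}$.

Draw $\vartheta$ uniformly from $[N,2N]$ and set
$$
M=\lceil\tau_1^{-N}e^\vartheta\rceil\le2A^Ne^{-8N}.
$$
Draw independent uniform words $y_1,\dots,y_M$, and let $\mu_t=M^{-1}\sum_jP_t(y_j,\cdot)$. Then $\mu^\star=\mu_0$ belongs to the stated class.

Let $\mu_t^\circ$ be the average of $P_t(y,\cdot)$ over all words, and let $u^\circ_t$ be its score. Put $\mathcal L(y)=P_t(y,x)/\mu_t^\circ(x)$ and $\chi=\epsilon/(18dA^3)$.

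**A window for the likelihood.** Let $Z(y,x)$ count the ones of $y$ that are zero in $x$. Then
$$
P_t(y,x)=P_t(0,x)\,\tau^{-N+2Z(y,x)} .
$$
Take $y$ uniform and $x\sim P_t(y,\cdot)$. We choose an interval $[w_-,w_+]$, depending only on $(t,x)$, that contains $\log\mathcal L(y)$ except with probability $\chi^8$.

- If $\tau\le\tau_1$, then $Z$ is binomial with mean at most $e^{10}N/A$. Bernstein's inequality gives an interval of length at most $C\sqrt{N/A}\,\log A\,\log(1/\chi)$.
- If $\tau>\tau_1$, apply Markov's inequality to $P_t(0,x)/\mu^\circ_t(x)$. This allows $w_-=-\infty$ and $w_+=N\log(1/\tau_1)+8\log(1/\chi)$.

Call $(t,x)$ *regular* if the posterior probability of missing this interval is at most $\chi^6$. The irregular points have $\mu^\circ_t$-mass at most $\chi^2$. They form a set invariant under permutations within groups, and these permutations act transitively on words. Their $\mu_t$-mass is therefore at most $\chi^2$ for every codebook.

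**The oracle.** Call $(t,x)$ *revealing* if it is regular and
$$
\mu_t(x)>\chi\mu^\circ_t(x),\qquad \|u_t(x)-u_t^\circ(x)\|_\infty>4A\chi .
$$
Set $\hat u=u$ at revealing points and $\hat u=u^\circ$ elsewhere. All ratios lie in $[1/A,A]$, so $\hat uh(u/\hat u)\le A(u-\hat u)^2\le A^3$. The score error at every time is thus at most
$$
dA^3(\chi^2+\chi+16\chi^2)\le\epsilon .
$$

**A fixed query is rarely revealing.** We claim that for every $(t,x)$,
$$
\mathbb P\big((t,x)\text{ is revealing}\big)\le C\log^2(N/\epsilon)/\sqrt{NA}. \tag{16}
$$
We may assume that $(t,x)$ is regular. We may also assume $N\ge14\log(1/\chi)$, since otherwise the bound is trivial. Condition on $M$.

Suppose $\log M\ge w_++6\log(1/\chi)$, which always holds when $\tau>\tau_1$. Let $\phi$ be a function on words with values in $[0,1]$. Splitting $\mathcal L$ at $e^{w_+}$ gives
$$
\mathbb E\Big|\frac1M\sum_j\mathcal L(y_j)\phi(y_j)-\mathbb E[\mathcal L\phi]\Big|\le\sqrt{e^{w_+}/M}+2\chi^6\le3\chi^3 .
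$$
Apply this to $\phi=1$ and to the $d$ functions $\phi(y)=P_t(y,\varphi^ix)/(AP_t(y,x))$. Except with probability $3(d+1)\chi^2\le\chi$, all these deviations are at most $\chi$. In that case $\|u_t(x)-u^\circ_t(x)\|_\infty\le4A\chi$, and the query is not revealing.

Suppose instead that $\log M\le w_--6\log(1/\chi)$. Some $y_j$ has $\mathcal L(y_j)\ge e^{w_-}$ with probability at most $Me^{-w_-}\le\chi^6$. The other words contribute at most $\chi^6$ to $\mu_t(x)/\mu^\circ_t(x)$ in expectation. So the query is revealing with probability at most $2\chi^5$.

The remaining values of $\log M$ lie in an interval of length at most $C\sqrt{N/A}\log^2(N/\epsilon)$. Since $\vartheta$ is uniform on an interval of length $N$, this proves (16).

**A fixed output is rarely correct.** Let $m=\lfloor20N/A\rfloor$, and let $|x|$ be the number of ones in $x$. Define
$$
\mathcal T=\{x:\ |x|\le40N,\ \ Z(y_j,x)\le m\text{ for some }j\}.
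$$
Under $\mu^\star$, the mean of $|x|$ is at most $2N$, and the mean of $Z$ for the generating word is at most $N/A$. Markov's inequality gives $\mu^\star(\mathcal T)\ge0.9$.

Now fix $x$ with $|x|\le40N$. Take a union bound over the words $y_j$ and over the sets of $N-m$ matching groups. The arithmetic–geometric mean inequality and $A^m\le e^N$ give
$$
\mathbb P(x\in\mathcal T)\le M2^N(80/A)^{N-m}\le2(160e^{-7})^N\le0.05 .
$$

**Conclusion.** Let $Q$ be the assumed bound on the expected number of evaluations. The algorithm makes more than $20Q$ evaluations with probability at most $0.05$.

Run it with the oracle $u^\circ$ for at most $20Q$ evaluations. The queries and output of this run are independent of $M$ and of the codebook. With the same random seed, the actual run agrees with it until a revealing query occurs. Therefore
$$
\mathbb E\,\hat\mu(\mathcal T)\le0.05+0.05+20Q\cdot C\log^2(N/\epsilon)/\sqrt{NA}\le0.4
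$$
when $c$ is small enough. Some instance thus has $\mu^\star(\mathcal T)-\hat\mu(\mathcal T)\ge1/2$. ∎
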